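# Age of Information in Relay-Assisted Status Updating Systems: Arbitrary Buffer Size and Minimum Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the age of information (AoI) in the slotted relay system of Zhang and Xu, where Bernoulli updates reach the destination directly or through a relay. They found the stationary AoI distribution for three relay settings with memoryless links and buffer size at most 1, and observed numerically that a preemptive relay without buffer has the smallest mean and variance. We keep the two source links memoryless and let the successful slots of the relay–destination link form any stationary renewal process.

First, we obtain the AoI generating function of a first-come-first-served relay with any finite buffer size and any replacement probability. The three earlier settings are special cases. Second, we determine the least AoI variance at each mean over all causal store-and-forward policies. The overall minimum is attained by forwarding the packet whose age is nearest to an explicit target, and we give the AoI distribution of this rule. The minimum always exceeds half of the preemptive variance, and the constant 1/2 is best possible. Provided that the relay link can succeed in two consecutive slots, we find the smallest buffer that attains the minimum. For a memoryless relay link, this buffer grows logarithmically as the direct link fades. If that relay link is also lossy, the variance ordering observed by Zhang and Xu fails whenever updates are sufficiently rare.

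## I. Introduction

A remote controller acts on the last measurement it has received, so its performance depends on how old that measurement is. The age of information (AoI) [2] measures this quantity, and [3] surveys its theory. The average AoI does not always determine the cost of control [4]. It is therefore useful to know the whole AoI distribution and how far its fluctuations can be reduced.

For a single queue, AoI distributions with small buffers were derived in [5]–[8], and [6] allows the waiting packet to be replaced with a given probability. For general capacity, the closest result is that of Cao [9], who characterizes the AoI of the slotted G/G/1/C queue with blocking by a recursion over queue positions. That model has renewal arrivals, but neither replacement nor a second path to the destination.

For a relay with a direct link, Li et al. [10] studied the average AoI. Zhang and Xu [1, Theorems 3, 6 and 9] derived the stationary distribution for three settings: no buffer with preemption, no buffer without preemption, and a buffer of size 1 with replacement. The first setting had the smallest mean and variance in their numerical comparison, and they concluded that the relay needs no buffer.

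For the mean, this agrees with the optimality of preemptive freshest-first service over memoryless links, proved for nondecreasing age penalties by Bedewy, Sun and Shroff [11]. Recent work on optimal preemption and tail risk [12] also treats nondecreasing costs. The variance is not such a cost. Nonmonotone penalties were treated by Shisher and Sun [13] (see also [14]), who introduced the idea of selecting an older packet from a buffer. Their buffer receives a new sample in every slot. At a relay, only a random set of ages is available, and the direct link can overtake the stored packets.

In this paper we keep the Bernoulli source and the memoryless source links of [1], and allow a general renewal relay–destination link. We strengthen the results of [1] in two ways.

1. We find the stationary AoI distribution for every finite buffer size and every replacement probability (Theorem 2).
2. We replace the comparison of three settings by an exact optimization over all causal store-and-forward policies. This gives the optimal rules, their AoI distributions and the mean–variance tradeoff (Theorems 3–5). It also gives the sharp factor 1/2 (Theorem 7) and, when consecutive successes are possible, the exact buffer requirement (Theorem 6).

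Several tools are borrowed. Following a packet through its queue positions is also the method of [9]. The truncation step in Theorem 1 is classical for M/G/1/K queues. Reducing a variance to the penalties $(x-c)^2$ is standard in mean–variance optimization, and holding packets until a target age resembles a playout buffer [15].

Section II describes the model. Section III treats arbitrary buffer sizes, and Section IV treats relays that select which packet to send. The mean and variance are optimized in Section V. Section VI gives numerical examples and Section VII concludes.

## II. System Model and Problem Formulation

In each slot, the source $s$ generates a packet with probability $p$ and broadcasts it once. The destination $d$ and the relay $R$ receive it independently, with probabilities $P_1$ and $P_2$. A slot is *direct* if $d$ receives a new packet from $s$, an *arrival* if only $R$ does, and *blank* otherwise. Slot types are i.i.d., with respective probabilities
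$$
r=pP_1,\qquad \eta=p(1-P_1)P_2,\qquad \delta=1-r-\eta. \tag{1}
$$
Throughout, we assume $r,\eta,\delta>0$. We write $w=1-r$ and $\rho=\eta/(1-\delta)<1$.

The relay sends at most one packet per slot, and it can send a packet from the slot after its arrival onward. A transmission succeeds if the slot is *good*. The good slots form a stationary renewal process, independent of the slot types. Its gap $V\ge1$ has generating function $G$ and finite mean $1/P_3$. This includes two-state Markov on–off links and periodic access. The *memoryless link* of [1] has
$$
G(x)=\frac{P_3x}{1-(1-P_3)x}.
$$
As in [1], deliveries are acknowledged and a direct slot empties the relay.

A packet generated in slot $u$ has age $t-u+1$ in slot $t$. The AoI $\Delta_t$ is the smallest age among the packets received at $d$ by the end of slot $t$. The system starts with a direct slot at time 0.

A *policy* decides which packets to keep and which to send. Packets are stored and forwarded individually. The actions through slot $t$ may depend on all slot types and link states through slot $t$, and on independent randomness. A policy has *buffer size $K$* if it holds at most $K+1$ packets at the end of every slot.

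The AoI $\Delta$ of a policy has as its law a limit of $T^{-1}\sum_{t\le T}\Pr\{\Delta_t\in\cdot\}$. We define $X$ in the same way from $\Pr\{\Delta_t\in\cdot\mid t\text{ good}\}$. If these averages do not converge, our statements apply along any subsequence on which both do.

The AoI never exceeds the age of the last direct packet. It is therefore stochastically bounded by a variable $N$ with $\Pr\{N=n\}=rw^{n-1}$, $n\ge1$. So convergent subsequences exist, and all moments converge along them. The specific rules below restart at each direct slot. Their limits are the stationary laws obtained by running them on the two-sided time axis.

Let $J$ be the time since the last good slot, so that $\Pr\{J=j\}=P_3\Pr\{V>j\}$ for $j\ge0$. Take $N$ and $J$ independent, and put
$$
H(x)=\mathbb E[x^J]=P_3\frac{1-G(x)}{1-x},\qquad h=H(w),\qquad \zeta=\frac{\mathbb E[Jw^J]}{h}. \tag{2}
$$

**Lemma 1.** *For any policy, take $X$ independent of $(N,J)$. Then $\Delta$ is distributed as the variable that equals $N$ if $N\le J$ and $X+J$ otherwise. In particular, for $f$ of polynomial growth,*
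$$
\mathbb E[f(\Delta)]=\mathbb E[f(N);N\le J]+\mathbb E[\varphi(X)],\qquad \varphi(x)=\mathbb E[w^Jf(x+J)]. \tag{3}
$$

*Proof.* The last good slot up to $t$ is $t-j$ exactly when $t-j$ is good and the next gap exceeds $j$. Given that $t-j$ is good, this gap and the types of the next $j$ slots are independent of $\Delta_{t-j}$. If none of those slots is direct, then $\Delta_t=\Delta_{t-j}+j$. Otherwise $\Delta_t$ is the age of the last direct packet. Sum over $j$ and average over $t$. The terms with $j\ge t$ have vanishing probability. ∎

Two consequences will be used repeatedly. The first is
$$
\mathbb E[z^\Delta]=\frac{rz}{1-wz}\,[1-H(wz)]+H(wz)\,\mathbb E[z^X]. \tag{4}
$$
The second is
$$
\mathbb E[\Delta]=\frac{1-h}{r}+h\,\mathbb E[X],\qquad \mathbb E[(\Delta-c)^2]=h\,\mathbb E[(X+\zeta-c)^2]+\kappa(c), \tag{5}
$$
where $\kappa(c)$ does not depend on the policy.

## III. Analysis of Age of Information: Relay Has a Buffer of Arbitrary Size

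For an integer $K\ge0$ and $0\le\theta\le1$, let $\mathcal F(K,\theta)$ be the following rule. The relay always sends its oldest packet. An arrival that finds at most $K$ packets, counting the one being sent, is stored. An arrival that finds $K+1$ packets replaces the youngest with probability $\theta$ and is dropped otherwise. A replacement does not affect the transmission in the current slot.

With a memoryless link, the three settings of [1] are $\mathcal F(0,1)$, $\mathcal F(0,0)$ and $\mathcal F(1,1)$. Tracking every age as in [1] would require $K+2$ coordinates and a link state. We instead find the number of packets in the relay and then follow a single packet.

### A. The stationary number of packets in the relay

Let $q_n$ be the probability that the relay holds $n$ packets at the end of a good slot. Let $S$ be the probability that it is empty at the start of a good slot. Write $[u^n]$ for the coefficient of $u^n$, and define
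$$
\alpha=\delta+\eta u,\qquad B(u)=\frac{r}{1-\alpha},\qquad W(u)=\frac{\alpha}{G(\alpha)-u}. \tag{6}
$$

**Theorem 1.** *Under $\mathcal F(K,\theta)$,*
$$
S=\frac{\rho^{K+1}+[u^K](WB)-\eta\theta\,\mathbf 1_{\{K=0\}}}{[u^K]W+\eta(1-\theta)\mathbf 1_{\{K=0\}}}, \tag{7}
$$
*and*
$$
q_n=[u^n](B+D)\quad(0\le n\le K),\qquad D(u)=(1-u)W(u)\,[S-B(u)]. \tag{8}
$$
*If $K\ge1$, then $q_{K+1}=0$. If $K=0$, then $q_1=\eta[\theta+(1-\theta)S]$.*

The proof is in Appendix A.

### B. The stationary AoI

For $0\le n\le K$, define
$$
\ell_n(x)=\eta\,[u^n]\left\{B(u)\frac{1-G(x)}{1-x}+D(u)\frac{G(\alpha)-G(x)}{\alpha-x}\right\}, \tag{9}
$$
where the singularity at $\alpha=x$ is removable. Also define
$$
\ell^*(x)=\ell_K(x)+\theta\left(\eta\frac{1-G(x)}{1-x}-\sum_{n=0}^K\ell_n(x)\right). \tag{10}
$$

**Theorem 2.** *Let $0\le z\le1$ and $v=(w-\theta\eta)z$. For $K\ge1$, put $\Phi_1=\Phi(wz)$ and $\Phi_0=\Phi(\delta z)$, where*
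$$
\Phi(x)=\sum_{n=0}^{K-1}\ell_n(x)G(x)^n+\ell^*(v)G(x)^K-\eta S[1-G(x)]. \tag{11}
$$
*For $K=0$, put*
$$
\Phi_0=\ell^*(v)-q_1[1-G(v)],\qquad \Phi_1=\frac{w\,\Phi_0}{w-\theta\eta}. \tag{12}
$$
*Then the stationary AoI of $\mathcal F(K,\theta)$ has the generating function (4), with*
$$
\mathbb E[z^X]=\frac{rz(1+\eta z)}{1-\delta z}+z\Phi_1+\frac{wz}{\delta}\,\frac{G(\delta z)}{1-G(\delta z)}\,\Phi_0. \tag{13}
$$

*Proof.* Number the slots of a gap $1,\dots,V$, so that slot $V$ is good. By (22) in Appendix A and by (8), given $V\ge k$, slot $k$ starts with $n\le K$ packets with probability $[u^n](B+D\alpha^{k-1})$, whatever the value of $V$. Hence
$$
\ell_n(x)=\mathbb E\sum_{k=1}^V x^{V-k}\,\mathbf 1\{\text{an arrival in slot }k\text{ finds }n\text{ packets}\}.
$$
The same sum over all arrivals equals $\eta[1-G(x)]/(1-x)$. So $\ell^*(x)$ is the corresponding sum over the packets that enter position $K+1$.

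Consider the packets that enter during one gap and are later delivered in a non-direct slot. Give such a packet the weight $z^\lambda$, where $\lambda$ is its delivery slot minus its arrival slot. We claim that their expected total weight is $\Phi_1$, and that the part due to packets that leave the relay empty is $\Phi_0$.

*Case $K\ge1$.* A packet that arrives in slot $k$ and finds $n<K$ packets is never replaced. Its delay $\lambda$ is $V-k$ plus $n$ independent gaps. The only exception is $n=0$, $k=V$, which has probability $\eta S$ and requires one further gap.

This packet is counted in $\Phi_1$ if none of the $\lambda$ slots is direct, which has probability $w^\lambda$. It is counted in $\Phi_0$ exactly when all these slots are blank, because the first later arrival would be stored behind it. This gives the first and third terms of (11), with $x=wz$ and $x=\delta z$ respectively.

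A packet that enters position $K+1$ survives each of the remaining $V-k$ slots with probability $w-\theta\eta$. It is then in position $K$ with no packet behind it, and the preceding argument applies to $K$ further gaps. This gives the second term of (11).

*Case $K=0$.* Here $\lambda=V-k$ if $k<V$. With probability $q_1$ a packet enters in slot $V$, and then $\lambda$ is a new gap. A packet is counted in $\Phi_0$ with probability $(w-\theta\eta)^\lambda$. For $\Phi_1$ a replacement in the last slot is harmless, so the probability is $w(w-\theta\eta)^{\lambda-1}$. This gives (12) and proves the claim.

By stationarity, counting packets by their entry gap and by their delivery gap gives the same expectation. Now classify the freshest packet at $d$ at the end of a good slot $t$.

- It came over the direct link. Either slot $t$ is direct, or for some $k\ge1$ slot $t-k$ is direct, the next $k-1$ slots are blank, and slot $t$ is not direct. The contribution is $rz+rwz^2/(1-\delta z)$, which is the first term of (13).
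- It came from the relay in slot $t$. Its age is $\lambda+1$, so the contribution is $z\Phi_1$.
- It came from the relay $i\ge1$ gaps earlier. Then it left the relay empty, all later slots before $t$ were blank, and slot $t$ is not direct. The contribution is $z\Phi_0(w/\delta)G(\delta z)^i$.

Summing these contributions proves (13). ∎

For example, under $\mathcal F(0,1)$ formula (13) reduces to
$$
\mathbb E[z^X]=rz+\frac{w(1-\delta)z^2}{1-\delta z}.
$$
With a memoryless link, (4) then gives the distribution in [1, Theorem 3].

## IV. Characterizing the Age of Information When the Relay Selects the Packet

The *candidates* in slot $t$ are the last direct packet and the packets that reached $R$ after it and before slot $t$. Let $C_t$ be the set of their ages. If slot $t$ is direct, then $C_t=\{1\}$. Otherwise all its elements are at least 2. The set $C_t$ depends only on the slot types, and every policy satisfies $\Delta_t\in C_t$.

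Given $\varphi$, call the youngest candidate whose age minimizes $\varphi$ on $C_t$ the *selected* packet. The *selection rule* computes this packet as if slot $t$ were not direct, and sends it unless it has already been delivered. The rule needs only time stamps and acknowledgments.

**Theorem 3.** *Let $f$ be convex and of polynomial growth, and let $\varphi$ be as in (3). Under the selection rule, $\Delta_t$ is the age of the selected packet in every good slot. This rule minimizes $\mathbb E[f(\Delta)]$ over all policies.*

*Proof.* The function $\varphi$ is convex. Let $x$ be the selected age in slot $t$, and let $y>x$ belong to $C_t$. Then
$$
\varphi(y+1)-\varphi(x+1)\ge\varphi(y)-\varphi(x)\ge0.
$$
So the older packet is not selected in slot $t+1$ either. In a direct slot, the newest packet is selected and any relay transmission is irrelevant. Thus the generation time of the selected packet never decreases, and $d$ never holds a packet fresher than the selected one.

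In a good slot we therefore have $\varphi(\Delta_t)=\min_{C_t}\varphi$. No policy achieves a smaller value, so (3) proves optimality. ∎

By (5), a quadratic penalty selects the candidate nearest to a target age. For an integer $L\ge4$, let the *target rule* $\mathcal T_L$ select the candidate whose age is nearest to $(2L+1)/4$. Of two ages $x<y$, it prefers $y$ exactly when $x+y\le L$. In particular, $\mathcal T_4$ always selects the youngest candidate, so it is the preemptive rule $\mathcal F(0,1)$. We write $X_L$ and $\Delta^{(L)}$ for $X$ and $\Delta$ under $\mathcal T_L$.

**Theorem 4.** *The rule $\mathcal T_L$ can be run with buffer size $\lceil L/2\rceil-2$. With $k=\max\{L-n,1\}$,*
$$
\Pr\{X_L=n\}=\begin{cases} r,& n=1,\\ w^{n-1}(r+\eta\delta^{L-2n}),&2\le n\le L/2,\\ (1-\delta)w^k\delta^{n-1-k},& n>L/2.\end{cases} \tag{14}
$$
*The stationary AoI distribution is*
$$
\Pr\{\Delta^{(L)}=n\}=rw^{n-1}\Pr\{J\ge n\}+\sum_{j=0}^{n-1}\Pr\{J=j\}\,w^j\Pr\{X_L=n-j\}. \tag{15}
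$$

*Proof.* By the proof of Theorem 3, the relay needs to keep only the packet selected for the next slot and the younger ones. A younger candidate of age $x$ has $x\ge2$ and $2x+1\le L$. There are at most $\lceil L/2\rceil-2$ such ages.

Give slot $t-n+1$ the index $n$. An age $n\ge2$ is in $C_t$ exactly when index $n$ is not blank and indices $1,\dots,n-1$ are not direct.

If $n\le L/2$, the ages preferred to $n$ are $n+1,\dots,L-n$. They are all absent if index $n$ is direct. If index $n$ is an arrival, they are all absent exactly when these $L-2n$ indices are blank.

If $n>L/2$, the possible ages preferred to $n$ are $k+1,\dots,n-1$, and these indices must be blank. This proves (14), and Lemma 1 gives (15). ∎

## V. Performance Metrics of Age of Information

Let $m_L$ and $\sigma_L^2$ be the mean and variance of $\Delta^{(L)}$. We first compare neighbouring target rules.

The rules $\mathcal T_L$ and $\mathcal T_{L+1}$ select different packets exactly when $C_t$ has two adjacent elements $x<y$ with $x+y=L+1$. They then select $x$ and $y$ respectively. For a given $x\ge2$ this event has probability $w^{x-1}\eta\delta^{L-2x}(1-\delta)$. Therefore
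$$
e_L:=\mathbb E[X_{L+1}]-\mathbb E[X_L]=\eta(1-\delta)\sum_{x=2}^{\lfloor L/2\rfloor}(L+1-2x)w^{x-1}\delta^{L-2x}>0, \tag{16}
$$
and $\mathbb E[X_{L+1}^2]-\mathbb E[X_L^2]=(L+1)e_L$. By (5) and (14),
$$
m_4=\frac{1-h}{r}+h\left(1+\frac{w}{1-\delta}\right),\qquad m_{L+1}=m_L+he_L, \tag{17}
$$
$$
\sigma_L^2-\sigma_{L+1}^2=he_L\psi_L,\qquad \psi_L:=m_L+m_{L+1}-L-1-2\zeta. \tag{18}
$$

The differences $y-x$ that occur in $e_L$ and in $e_{L+1}$ have opposite parities. Hence
$$
e_L+e_{L+1}\le\eta(1-\delta)w\sum_{g\ge1}g\delta^{g-1}=\rho w<1.
$$
So $\psi_L$ decreases strictly to $-\infty$, and we may define
$$
L^*=\min\{L\ge4:\psi_L\le0\},\qquad K^*=\lceil L^*/2\rceil-2. \tag{19}
$$

**Theorem 5.** *Every policy satisfies $m_4\le\mathbb E[\Delta]\le1/r$, and $m_L\uparrow1/r$. Among all policies with mean $m\in[m_L,m_{L+1}]$, the least AoI variance is*
$$
\sigma_L^2+(m-m_L)(L+1+2\zeta-m-m_L). \tag{20}
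$$
*The minimum variance over all policies is $\sigma_{L^*}^2$, and it is attained by $\mathcal T_{L^*}$.*

*Proof.* The bounds on the mean follow from $\min C_t\le\Delta_t\le\max C_t$ and (5). For fixed $C_t$ and large $L$, the rule $\mathcal T_L$ selects the direct packet. By dominated convergence, the moments of $\Delta^{(L)}$ tend to those of $N$.

Put $c=\zeta+(L+1)/2$. Both $\mathcal T_L$ and $\mathcal T_{L+1}$ select a candidate nearest to $(L+1)/2$. By (5), both minimize $\mathbb E[(\Delta-c)^2]$. Every policy with mean $m$ therefore satisfies
$$
\operatorname{Var}[\Delta]+(m-c)^2\ge\sigma_L^2+(m_L-c)^2,
$$
which is the lower bound (20). Choosing between the two rules by an independent coin after each direct slot produces any mixture of their AoI laws. This attains (20).

Expression (20) is strictly concave in $m$, so its minimum on $[m_L,m_{L+1}]$ occurs only at an endpoint. By (18), $L^*$ is the smallest minimizer of $\sigma_L^2$. Finally, a policy with mean $1/r$ has the AoI law of $N$, by stochastic domination. Its variance is $\lim_L\sigma_L^2>\sigma_{L^*}^2$. ∎

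**Corollary 1.** *The preemptive relay without buffer minimizes the AoI variance over all policies if and only if $\psi_4\le0$. For the memoryless link, this condition is*
$$
\frac{wP_3}{1-w(1-P_3)}\left(\frac{2}{1-\delta}+\eta(1-\delta)\right)\le3. \tag{21}
$$

*Proof.* The first statement follows from Theorem 5 and (18). For the memoryless link, $h=P_3/[1-w(1-P_3)]$ and $(1-h)/r-\zeta=1-h$. Substitute these and $e_4=\eta w(1-\delta)$ into (17) and (18). ∎

We next determine how much storage the optimum requires.

**Theorem 6.** *Assume $\Pr\{V=1\}>0$, as holds for the memoryless link. The minimum variance is attained by a policy with buffer size $K$ if and only if $K\ge K^*$.*

*Proof.* Sufficiency follows from Theorems 4 and 5. For necessity we may assume $L^*\ge5$.

Consider a policy with minimum variance. By the proof of Theorem 5, its mean is $m_L$ for some minimizer $L\ge L^*$ of $\sigma_L^2$. Then $\psi_{L-1}\ge0\ge\psi_L$. Since $m_{L-1}<m_L<m_{L+1}$, the number $\tau=m_L-\zeta$ satisfies
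$$
L<2\tau<L+1.
$$
So $\mathcal T_L$ selects the unique candidate nearest to $\tau$.

Call a good slot an *error* if $\Delta_t$ is not the age of that candidate. An error increases $(\Delta_t-\tau)^2$ by at least the distance from $2\tau$ to the integers. Our policy and $\mathcal T_L$ have the same value of $\mathbb E[(\Delta-m_L)^2]$. By (5), the time-averaged probability of an error therefore tends to zero.

The integer nearest to $\tau$ is $k=\lceil L/2\rceil$. Consider the event that slots $t-k+1,\dots,t$ are arrivals and slots $t,\dots,t+k-1$ are good and not direct. For $t\ge k$, its probability is a positive constant.

Suppose this event occurs with no error in those good slots. Then $\Delta_t=\dots=\Delta_{t+k-1}=k$. So the $k-1$ packets generated in slots $t-k+2,\dots,t$ are undelivered at the end of slot $t$, and all of them are delivered later. They must all be stored at that time.

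If $K+1<k-1$, every occurrence of the event thus forces an error within $k$ slots. Errors then have positive frequency, which is a contradiction. Hence $K\ge k-2\ge K^*$. ∎

The largest possible gain over preemption is given by the next theorem, which is proved in Appendix B.

**Theorem 7.** *Every policy satisfies $\operatorname{Var}[\Delta]>\sigma_4^2/2$. For the memoryless link with any fixed $P_3$, the infimum of $\sigma_{L^*}^2/\sigma_4^2$ over $p,P_1,P_2$ equals $1/2$.*

The last result concerns the original model of [1]. Its proof is in Appendix C.

**Theorem 8.** *Let the relay link be memoryless.*

*(a) Fix $p,P_2,P_3$ with $0<pP_2<1$. As $P_1\to0$,*
$$
K^*\sim\frac{\ln(1/P_1)}{2\ln[1/(1-pP_2)]}.
$$

*(b) Fix $0<P_1<1$, $P_2>0$, $0<P_3<1$ and $K\ge1$. For all sufficiently small $p$, the AoI variance of $\mathcal F(K,1)$ is strictly smaller than that of $\mathcal F(0,1)$.*

With $K=1$, part (b) shows that the inequality $\operatorname{Var}[\Delta_{NB}^P]<\operatorname{Var}[\Delta_B^P]$, observed numerically in [1], does not extend to small $p$.

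## VI. Numerical Results

Take the memoryless link and the parameters $p=2/5$, $P_1=1/4$, $P_2=P_3=1/3$ used in [1]. Then $r=\eta=0.1$, $h=5/6$ and $\zeta=3/2$. The preemptive relay has
$$
\Pr\{\Delta^{(4)}=n\}=0.3(0.8)^{n-1}-0.2(0.6)^{n-1}.
$$
Equations (16)–(18) give the following values.

| $L$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Buffer size | 0 | 1 | 1 | 2 | 2 | 3 | 3 |
| $m_L$ | 6.250 | 6.265 | 6.289 | 6.331 | 6.384 | 6.452 | 6.529 |
| $\sigma_L^2$ | 23.438 | 23.370 | 23.284 | 23.174 | 23.084 | **23.026** | 23.028 |

Here $L^*=9$, so the minimum variance requires a buffer of size 3. The gain over preemption is about 1.8%.

The gain can be much larger when the direct link is weak. Let $pP_2=0.1$, $P_3=1/2$ and $P_1\to0$. By the last step of Appendix B, the preemptive variance tends to 92, while the upper limit of the minimum variance is less than 47.1.

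## VII. Conclusion

For a Bernoulli source with memoryless source links and a renewal relay link, we derived the stationary AoI distribution for every finite buffer size and replacement probability. We also found the least AoI variance at every mean over all causal store-and-forward policies. A preemptive relay without buffer always minimizes the mean, but it minimizes the variance only under the condition of Corollary 1. Otherwise a target rule does better, by a factor that can approach but never reach 2. The best variance attainable with a prescribed buffer smaller than $K^*$ is not determined here.

## References

[1] J. Zhang and Y. Xu, "Age of information in relay-assisted status updating systems," arXiv:2107.01833, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

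[4] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "When mean age is not enough: Distribution-aware scheduling for networked LQR control," arXiv:2606.04361, 2026.

[5] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

[6] N. Akar, O. Doğan, and E. U. Atay, "Finding the exact distribution of (peak) age of information for queues of PH/PH/1/1 and M/PH/1/2 type," *IEEE Trans. Commun.*, vol. 68, no. 9, 2020.

[7] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050, 2021.

[8] J. Zhang, "Discrete packet management: Analysis of age of information of discrete time status updating systems," arXiv:2204.13333, 2022.

[9] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

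[10] B. Li, Q. Wang, H. Chen, Y. Zhou, and Y. Li, "Optimizing information freshness for cooperative IoT systems with stochastic arrivals," arXiv:2101.00382, 2021.

[11] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 3, 2019.

[12] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[13] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" in *Proc. ACM MobiHoc*, 2022; arXiv:2208.06948.

[14] M. K. C. Shisher, Y. Sun, and I.-H. Hou, "Timely communications for remote inference," arXiv:2404.16281, 2024.

[15] R. Ramjee, J. Kurose, D. Towsley, and H. Schulzrinne, "Adaptive playout mechanisms for packetized audio applications in wide-area networks," in *Proc. IEEE INFOCOM*, 1994.

## Appendix A: Proof of Theorem 1

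Let $Q(u)=\sum_nq_nu^n$. Let $Y_k$ be the number of packets that the relay would hold $k$ slots after a good slot if it had no capacity limit and sent nothing. Since $\mathbb E[u^{Y_k}]=r+\alpha\,\mathbb E[u^{Y_{k-1}}]$,
$$
\mathbb E[u^{Y_k}]=B+(Q-B)\alpha^k. \tag{22}
$$
The sequence $(Y_k)$ is independent of the next gap $V$. For $k<V$, the true number of packets is $\min\{Y_k,K+1\}$.

Put $Y=Y_{V-1}$. Its generating function is
$$
M(u)=B+(Q-B)\frac{G(\alpha)}{\alpha},
$$
and $M(0)=S$.

Suppose the next good slot is not direct, and let $A$ indicate an arrival in it. If $Y\le K$, the slot ends with $(Y-1)^++A$ packets. If $Y>K$, both this expression and the true number are at least $K$. So $Q$ agrees with $r+\alpha[S+(M-S)/u]$ in all degrees below $K$. Equivalently,
$$
uQ\equiv ru+\alpha M-S\alpha(1-u)\pmod{u^{K+1}}.
$$
Using $B-r=\alpha B$, we obtain
$$
(Q-B)\,[G(\alpha)-u]\equiv\alpha(1-u)(S-B)\pmod{u^{K+1}}.
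$$
Since $G(\delta)>0$, we can divide by $G(\alpha)-u$. This proves (8).

If $K\ge1$, at most $K$ packets remain after a good slot. If $K=0$, a packet remains exactly when one enters in that slot, which has probability $\eta[S+\theta(1-S)]$. Since $B=(1-\rho)/(1-\rho u)$, summing (8) gives
$$
1-q_{K+1}=1-\rho^{K+1}+S\,[u^K]W-[u^K](WB).
$$
This yields (7), provided that $[u^K]W>0$.

To check positivity, let $F(u)=G(\delta+\eta u)$. Since $F(0)>0$ and $F(1)<1$, there is a fixed point $u_0\in(0,1)$. Then
$$
F(u)-u=(u_0-u)[1-C(u)],\qquad C(u)=\frac{F(u_0)-F(u)}{u_0-u}.
$$
The series $C$ has nonnegative coefficients, and $C(0)=1-F(0)/u_0<1$. So every coefficient of $W=\alpha/[(u_0-u)(1-C)]$ is positive. ∎

## Appendix B: Proof of Theorem 7

By Theorem 5, it suffices to prove the lower bound for the target rules.

*Step 1: a system without direct link.* Mark each integer independently with probability $1-\delta$. Let $X_L^0$ be the marked integer in $\{2,3,\dots\}$ that is nearest to $(2L+1)/4$. Then
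$$
\mathbb E[X_4^0]=1+\frac1{1-\delta},\qquad \operatorname{Var}[X_4^0]=\nu:=\frac{\delta}{(1-\delta)^2}.
$$
Let $Z$ be the first marked integer in the list $0,1,-1,2,-2,\dots$. Summing geometric series gives
$$
\mathbb E[Z]=\frac{\delta}{(1+\delta)^2},\qquad \mathbb E[Z^2]=\frac{\delta(1+\delta^2)}{(1-\delta^2)^2},
$$
and hence
$$
\operatorname{Var}[Z]=\frac\nu2+\frac{\delta(1+\delta^2)}{2(1+\delta)^4}. \tag{23}
$$
For $c\in[0,1/2]$, the point $Z$ is a marked integer nearest to $c$. By translation and reflection, the mean squared distance from any real $c$ to the marked set is at least $\operatorname{Var}[Z]$. Taking $c=\mathbb E[X_L^0]$ gives
$$
\operatorname{Var}[X_L^0]>\nu/2. \tag{24}
$$

*Step 2: the AoI in good slots.* Put $\chi_l=\mathbb E[X_l]+\mathbb E[X_{l+1}]-l-1$. As in (18),
$$
\operatorname{Var}[X_l]-\operatorname{Var}[X_{l+1}]=e_l\chi_l,
$$
and $\chi_l$ decreases to $-\infty$.

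The same identity holds for $X_l^0$, with corresponding quantities $e_l^0$ and $\chi_l^0$. Here $e_l^0$ is given by (16) with $w$ replaced by 1 and $\eta$ by $1-\delta$. Since $e_l\le e_l^0$ and $\mathbb E[X_4]\le\mathbb E[X_4^0]$, we have $\chi_l\le\chi_l^0$.

Let $L'$ be the first $l\ge4$ with $\chi_l\le0$. By (24), for every $L$,
$$
\operatorname{Var}[X_4]-\operatorname{Var}[X_L]\le\sum_{l=4}^{L'-1}e_l\chi_l\le\sum_{l=4}^{L'-1}e_l^0\chi_l^0=\nu-\operatorname{Var}[X_{L'}^0]<\frac\nu2.
$$
By (14), $\operatorname{Var}[X_4]=(\delta+r\eta)/(1-\delta)^2\ge\nu$. Therefore
$$
2\operatorname{Var}[X_L]>\operatorname{Var}[X_4]. \tag{25}
$$

*Step 3: the AoI in all slots.* If $h=1$, then $J=0$ and (25) proves the bound. Otherwise put
$$
I=\mathbf 1_{\{N\le J\}},\qquad U=\min\{N,J\},\qquad \gamma=\mathbb E[N\mid I=1]-\zeta,\qquad b=\mathbb E[\operatorname{Var}(U\mid I)].
$$
We have $\Pr\{I=0\}=h$ and $\mathbb E[U\mid I=0]=\zeta$. By Lemma 1, $\Delta^{(L)}$ has the law of $U+(1-I)X_L$. Conditioning on $I$ gives
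$$
\sigma_L^2=b+h\operatorname{Var}[X_L]+h(1-h)(\mathbb E[X_L]-\gamma)^2. \tag{26}
$$
If $\gamma\le\mathbb E[X_4]$, the last term is smallest at $L=4$. Then (25) gives $2\sigma_L^2>\sigma_4^2$.

Suppose instead that $\gamma>\mathbb E[X_4]\ge1$. Represent $N$ as the first success in i.i.d. Bernoulli($r$) trials $\xi_i$. Then
$$
I-rU=\sum_{i\ge1}\mathbf 1_{\{U\ge i\}}(\xi_i-r),
$$
and the summands are centered and orthogonal. So $r\,\mathbb E[U]=1-h$ and $\operatorname{Var}[I-rU]=w(1-h)$.

Also $\operatorname{Var}[I]=h(1-h)$ and $\operatorname{Cov}(I,U)=h(1-h)\gamma$. Since $w-h\ge-rh$, it follows that
$$
r^2\operatorname{Var}[U]=(1-h)(w-h)+2rh(1-h)\gamma\ge rh(1-h)(2\gamma-1).
$$
Moreover $\gamma\le\mathbb E[N\mid N\le J]\le1/r$, so $\operatorname{Var}[U]\ge h(1-h)\gamma(2\gamma-1)$. Consequently
$$
b=\operatorname{Var}[U]-h(1-h)\gamma^2\ge h(1-h)\gamma(\gamma-1)\ge h(1-h)(\gamma-\mathbb E[X_4])^2.
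$$
By (25) and (26),
$$
\sigma_4^2\le2b+h\operatorname{Var}[X_4]<2b+2h\operatorname{Var}[X_L]\le2\sigma_L^2.
$$

*Step 4: sharpness.* Take the memoryless link, fix $0<pP_2<1$, and let $P_1\to0$. In this step, $X_L^0$, $Z$ and $\nu$ are evaluated at the limiting value $\delta=1-pP_2$.

For fixed $L$, formulas (14) and (15) and dominated convergence give
$$
\sigma_L^2\to\operatorname{Var}[J]+\operatorname{Var}[X_L^0].
$$
As $L\to\infty$ through even values, $X_L^0-L/2$ converges in law to $Z$, with uniformly geometric tails. Hence
$$
\lim_{P_1\to0}\sigma_4^2=\operatorname{Var}[J]+\nu,\qquad \limsup_{P_1\to0}\sigma_{L^*}^2\le\operatorname{Var}[J]+\operatorname{Var}[Z].
$$
Now let $p\to0$. Then $\nu\to\infty$, while $\operatorname{Var}[J]=(1-P_3)/P_3^2$ is fixed. By (23), the ratio of the two right-hand sides tends to $1/2$. ∎

## Appendix C: Proof of Theorem 8

*(a)* We use $e_L^0$, $\chi_L$ and $\chi_L^0$ from Steps 1 and 2 of Appendix B. We have
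$$
e_L^0+e_{L+1}^0=(1-\delta)^2\sum_{g=1}^{L-2}g\delta^{g-1}=1-\delta^{L-2}[1+(L-2)(1-\delta)].
$$
Induction from $L=4$ gives
$$
\chi_L^0=\delta^{L-2}\left(L-3+\frac2{1-\delta}\right).
$$
Next, $\mathbb E[X_4^0]-\mathbb E[X_4]=r/(1-\delta)$ and $\rho w^le_l^0\le e_l\le e_l^0\le1$. Since $1-\rho w^l\le r/(1-\delta)+lr$,
$$
2r\le\chi_L^0-\chi_L=O(rL^2).
$$
Here and below, the constants are uniform in $L$ and in small $P_1$.

For the memoryless link, $m_L-\zeta=1+h(\mathbb E[X_L]-1)$ and $1-h\le r/P_3$. Therefore
$$
0\le\chi_L-\psi_L=(1-h)\left(\mathbb E[X_L]+\mathbb E[X_{L+1}]-2\right)=O(rL).
$$
Combining these estimates gives
$$
\chi_L^0-O(rL^2)\le\psi_L\le\chi_L^0-2r.
$$
Put $\Lambda=\ln(1/r)/\ln(1/\delta)$ and fix $0<\varepsilon<1$. For small $r$, the lower bound is positive at $L=\lfloor(1-\varepsilon)\Lambda\rfloor$, and the upper bound is negative at $L=\lceil(1+\varepsilon)\Lambda\rceil$. Since $\psi_L$ is decreasing, $L^*\sim\Lambda$. Part (a) follows from (19), because $r=pP_1$ and $\delta\to1-pP_2$.

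*(b)* Run $\mathcal F(K,1)$ and $\mathcal F(0,1)$ on the same slots. Let $X$ and $X_4$ be their AoIs in a good slot $t$, and let $\Delta$ be the stationary AoI of the first rule. Let $E$ be the event that slot $t$ is not direct and the first relay starts it with at least two packets.

Both rules admit every arrival. So $X=X_4$ outside $E$, and $X\ge X_4+1$ on $E$.

The event $E$ occurs if slots $t-2$ and $t-1$ are arrivals, slot $t-1$ is not good, and slot $t$ is not direct. By (5) and $h\ge P_3$,
$$
\mathbb E[\Delta]-m_4\ge P_3(1-P_3)w\eta^2\ge c_1p^2
$$
for a constant $c_1>0$.

On $E\cap\{X=n\}$, slot $t-n+1$ is an arrival. Among the following $n-2$ slots, at least one is an arrival and at most $K$ are good. Thus
$$
\Pr\{E,\ X=n\}\le n\eta^2\Pr\{\operatorname{Bin}(n-2,P_3)\le K\}.
$$
The last factor decays exponentially in $n$ and does not depend on $p$. Since $\zeta\le1/P_3$, formula (5) gives
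$$
\mathbb E[\Delta^2]-\mathbb E[(\Delta^{(4)})^2]\le\mathbb E[X^2+2\zeta X;E]=O(p^2).
$$
Finally, (17) gives $m_4\ge hw/(1-\delta)\ge c_2/p$ for a constant $c_2>0$. Hence
$$
\operatorname{Var}[\Delta]-\sigma_4^2\le O(p^2)-2m_4\,(\mathbb E[\Delta]-m_4)\le O(p^2)-2c_1c_2\,p,
$$
which is negative for all sufficiently small $p$. ∎
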